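# Sharp limits on reparameterization for spectral moment problems with a pole near the unit circle

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual of the matrix-valued Kullback–Leibler moment problem is ill conditioned when its solution has a pole at a small distance $\delta$ from the unit circle. The usual remedy is to optimize over a spectral factor. We ask how much more can be gained by a change of variables that does not depend on the covariance data. We work with complex data, $m$ channels, a strictly positive scalar prior, and one simple pole approaching the circle. The condition number of the Hessian at the optimum is then of order $\delta^{-3}$ in the Lagrange multiplier and $\delta^{-1}$ in the spectral factor. We prove that every semialgebraic, or more generally o-minimal, parameterization has condition number at least of order $\delta^{-1}$ near almost every such boundary point. With redundant variables this holds at the worst minimizer, provided the parameterization is proper. Among all bijective $C^1$ parameterizations that are continuous up to the boundary, the infimum of the attainable exponents is exactly $1-1/m$. No bijective $C^1$ parameterization keeps the condition number bounded.

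## 1 Introduction

Covariance extension and Nevanlinna–Pick interpolation with a degree constraint can be solved by minimizing a strictly convex function over a cone, following Byrnes, Georgiou, Lindquist and their coauthors (see [9]). Spectra with sharp peaks correspond to minimizers close to the boundary of the cone, where the Hessian is badly conditioned. Enqvist [7] proposed using the spectral factor as the unknown, and the idea was carried over to matrix-valued problems in [3], [1] and [20]. Avventi [1, Section A.5.3] explains the gain by noting that the Hessian is quartic in the inverse of the factor before the change of variables, and quadratic after it. The condition number still diverges, so one may hope that a better choice of variables would reduce it further.

This paper shows how far that hope can be realized when a simple pole lies at distance $\delta$ from the unit circle and the prior is strictly positive. The spectral factor has condition number of order $\delta^{-1}$. This order cannot be lowered by any proper parameterization given by a finite formula, in the sense of Section 4, however many variables it uses. Smooth parameterizations that oscillate at infinitely many scales can do better. If they are bijective and continuous up to the boundary, they can reach $\delta^{-\alpha}$ for every $\alpha>1-1/m$ and for no other $\alpha$. Their advantage over the spectral factor is thus less than $1/m$ in the exponent, where $m$ is the number of channels. We know of no earlier lower bound for this problem that ranges over nonlinear changes of variables.

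## 2 Notation

The unit circle is $\mathbb T$, and $\int_{\mathbb T}$ is the integral for its normalized Lebesgue measure. For a matrix $X$ we write $X^*$ for the conjugate transpose, $\|X\|$ for the Frobenius norm and $\operatorname{spr}X$ for the spectral radius. The inner product is $\langle X,Y\rangle=\operatorname{tr}XY^*$. Dotted symbols denote tangent vectors.

We write $f\lesssim g$ if $f\le cg$ for a constant $c$, and $f\asymp g$ if also $g\lesssim f$. An estimate holds *near* a boundary point if it holds at all strictly feasible points in some neighbourhood of it. Constants may depend on the filter, the prior, the parameterization and that boundary point.

## 3 State-covariance interpolation near the boundary

Let $n>m\ge1$, let $A\in\mathbb C^{n\times n}$ satisfy $\operatorname{spr}A<1$, and let $B\in\mathbb C^{n\times m}$ have full column rank, with $(A,B)$ reachable. Put $G(z)=(zI-A)^{-1}B$, and fix a continuous scalar prior $\Psi>0$ on $\mathbb T$. These assumptions hold throughout.

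Let $\mathcal L$ be the range of $\Gamma(F)=\int_{\mathbb T}GFG^*$ on Hermitian-valued functions. Its real dimension is
$$M=m(2n-m).$$
For Hermitian $\Lambda$ we write $Q=G^*\Lambda G$. The orthogonal projection $\Pi$ onto $\mathcal L$ does not change $Q$ [1, Proposition A.5.1]. Up to an additive constant, the dual problem of [1] is to minimize
$$
\mathbb J(\Lambda)=\langle\Lambda,\Sigma\rangle-\int_{\mathbb T}\Psi\log\det Q
\quad\text{over}\quad
\mathcal Q=\{\Lambda\in\mathcal L:\ Q>0\text{ on }\mathbb T\}.
$$
Each $\Lambda\in\mathcal Q$ is the minimizer for exactly one state covariance, namely $\Sigma=\Gamma(\Psi Q^{-1})$. The Hessian does not involve $\Sigma$. It is the quadratic form
$$
h(\dot\Lambda)=\int_{\mathbb T}\Psi\,\|Q^{-1/2}\dot QQ^{-1/2}\|^2,\qquad \dot Q=G^*\dot\Lambda G. \tag{1}
$$

### 3.1 Parameterizations and their condition number

**Definition 3.1** A *parameterization* is a $C^1$ map $q$ from an open set $U\subset\mathbb R^N$ onto $\mathcal Q$ whose Jacobian has rank $M$ everywhere and which is proper, meaning that preimages of compact sets are compact.

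The map may depend on $A$, $B$ and $\Psi$, but the same map is used for all $\Sigma$. If $\Lambda$ is the minimizer of $\mathbb J$, the minimizers of $\mathbb J\circ q$ form the fibre $q^{-1}(\Lambda)$. At a point $y$ of this fibre the Hessian of $\mathbb J\circ q$ is $\dot y\mapsto h(Dq(y)\dot y)$. It has $M$ nonzero eigenvalues $\lambda_1(y)\ge\dots\ge\lambda_M(y)$, and we set
$$
\kappa_q(\Lambda)=\max_{y\in q^{-1}(\Lambda)}\frac{\lambda_1(y)}{\lambda_M(y)}.
$$
This number controls the local speed of the gradient method. At a point where the maximum is attained, the linearized iteration has spectral radius at least $(\kappa_q-1)/(\kappa_q+1)$ on the range of the Hessian, for every constant step length.

Three parameterizations appear in [1]. The first is linear. The second is $C\mapsto\Pi(C^*C)$ on
$$
\mathcal C=\{C\in\mathbb C^{m\times n}:\ CB\text{ invertible},\ \operatorname{spr}(A-B(CB)^{-1}CA)<1\}.
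$$
It has $N=M+m^2$ variables, and its fibres are orbits of the unitary group. The third is bijective. It is the restriction of the second to the set $\mathcal C_+$ on which $CB$ is upper triangular with positive diagonal.

### 3.2 Regular boundary points

It is convenient to normalize the factor. Let $\mathcal A$ be the $M$-dimensional real affine space of pairs $x=(R,K)$, where $R\in\mathbb C^{m\times m}$ is Hermitian and $K\in\mathbb C^{m\times n}$ satisfies $KB=I$. Define
$$
\Lambda(x)=\Pi(K^*RK),\qquad Z=A-BKA,\qquad \delta=1-\operatorname{spr}Z,\qquad W=zKG=I+KAG.
$$
Then
$$
Q=W^*RW\ \text{ on }\mathbb T,\qquad (zI-Z)G=BW,\qquad \det W=\frac{\det(zI-Z)}{\det(zI-A)}. \tag{2}
$$
Let $\mathcal D=\{x:R>0,\ \delta>0\}$. Every $\Lambda\in\mathcal Q$ equals $\Pi(C^*C)$ for some $C\in\mathcal C$ ([1, Section A.5.1], [8, Lemma 11.4.1]). Taking
$$
R=(CB)^*CB,\qquad K=(CB)^{-1}C \tag{3}
$$
shows that $\Lambda(\mathcal D)=\mathcal Q$. We need this correspondence on part of the boundary as well.

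**Lemma 3.1** *The map $x\mapsto\Lambda(x)$ is a homeomorphism from $\{R>0,\ \delta\ge0\}$ onto $\{\Lambda\in\overline{\mathcal Q}:\det Q\not\equiv0\}$.*

**Proof.** By (2) it takes values in the stated set. Suppose that $\Lambda(x_1)=\Lambda(x_2)$. The rational function $V=R_1^{1/2}W_1W_2^{-1}R_2^{-1/2}$ is unitary on $\mathbb T$, so it has no pole there. Neither $V$ nor $V^{-1}$ has a pole in $1<|z|\le\infty$. By reflection $V$ has no poles at all, and so it is constant. Evaluation at infinity gives $R_1=R_2$ and $V=I$. Hence $W_1=W_2$, and $K_1=K_2$ by reachability.

Now let $x_j$ be points of the domain with $\Lambda(x_j)\to\Lambda$ and $\det Q\not\equiv0$. The matrices $C_j=R_j^{1/2}K_j$ are bounded, because $\int_{\mathbb T}\operatorname{tr}Q_j=\operatorname{tr}C_j\Gamma(I)C_j^*$ and $\Gamma(I)>0$. For any subsequential limit $C$, the function $\det(zCG)$ is not identically zero. By Hurwitz's theorem it has no zero in $1<|z|\le\infty$. Thus $CB$ is invertible, and the subsequence of $x_j$ converges to a point $x$ of the domain with $\Lambda(x)=\Lambda$. This proves surjectivity and continuity of the inverse. □

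We may therefore regard $\delta$ as a function of $\Lambda$. When it is small, it is the distance from $\mathbb T$ to the nearest pole of $Q^{-1}$ in the unit disc.

**Definition 3.2** A point of $\partial\mathcal Q$ is *regular* if $\det Q$ has exactly one zero on $\mathbb T$, and this zero has order two.

Equivalently, the point is $\Lambda(x)$ with $R>0$, where $Z$ has one simple eigenvalue on $\mathbb T$ and all other eigenvalues in the open disc. Regular points thus form an open subset of $\partial\mathcal Q$.

**Lemma 3.2** *Regular points exist. For covariance extension, where $G$ is the block column with entries $z^{-d}I,\dots,z^{-1}I$ and $d\ge2$, they are dense in $\partial\mathcal Q$.*

**Proof.** Suppose that $\Lambda\in\overline{\mathcal Q}$, $z_0\in\mathbb T$, $Q(z_0)u=0$, and $v=G(z_0)u\notin\operatorname{range}B$. Let $P$ be the orthogonal projection onto $v^\perp$. We claim that $\Lambda+\varepsilon\Pi(P)$ is regular for all $\varepsilon>0$.

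Choose a row vector $\ell$ with $\ell B=0$ and $\ell v=1$. For a unit vector $w$ and $z\in\mathbb T$, write $G(z)w=\gamma v+e$ with $e\perp v$. From $\ell(zI-A)G(z)=0$ we get $\gamma(z-z_0)=-\ell(zI-A)e$. Since $|\gamma|+|e|\gtrsim1$, this gives $|e|\gtrsim|z-z_0|$. The least eigenvalue of $Q+\varepsilon G^*PG$ is therefore $\gtrsim|z-z_0|^2$, and testing with $u$ gives the reverse inequality. The kernel at $z_0$ is spanned by $u$, so the other eigenvalues are bounded away from zero. The claim follows.

By reachability and $n>m$, some $G(z_0)u$ lies outside the range of $B$. The claim with $\Lambda=0$ then gives a regular point. For covariance extension every nonzero $G(z_0)u$ lies outside that range, so the claim applies at every boundary point. □

### 3.3 The Hessian near a regular point

Let $\mathcal N\subset\mathcal A$ be the open set on which $R>0$ and $Z$ has a simple eigenvalue $p$ with $|p|>\operatorname{spr}A$, all other eigenvalues having modulus less than $\min(1,|p|)$. Regular points correspond to $\mathcal N\cap\{\delta=0\}$. On $\mathcal N$ the function $\det KG$ has a simple zero at $p$, so the kernel of $KG(p)$ is a complex line $[u]$. Put
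$$
Y=\mathbb T\times\mathbb{CP}^{m-1},\qquad \xi(x)=\big(p/|p|,\,[u],\,\delta\big)\in Y\times\mathbb R .
$$
The map $\xi$ is real analytic and semialgebraic. It records the frequency, direction and damping of the resonance.

**Proposition 3.1** *The map $\Lambda:\mathcal D\to\mathcal Q$ is a diffeomorphism, and $\xi$ is a submersion. Near every regular point,*
$$
h(D\Lambda\,\dot x)\asymp|\dot x|^2+\delta^{-1}|D\xi\,\dot x|^2. \tag{4}
$$

**Proof.** Let $x\in\mathcal D$. By (2) and $\dot KB=0$,
$$
E:=\dot WW^{-1}=z\dot K(zI-Z)^{-1}B=\sum_{j\ge1}\dot KZ^jB\,z^{-j}.
$$
Insert $\dot Q=W^*(\dot R+RE+E^*R)W$ in (1). The three terms in parentheses have disjoint Fourier supports. Since $\Psi\asymp1$, we obtain
$$
h\asymp\|\dot R\|^2+S^2,\qquad S^2=\sum_{j\ge0}\|\dot KZ^jB\|^2,
$$
uniformly for $R$ in compact sets of positive definite matrices. The pair $(Z,B)$ is reachable, so the first $n$ terms give $S\gtrsim\|\dot K\|$, uniformly for bounded $K$. In particular $D\Lambda$ is injective. With Lemma 3.1 this proves the first assertion, which is known [20, Theorem 2].

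Now let $x\in\mathcal N$. By (2), $v=G(p)u$ is an eigenvector of $Z$ for $p$, and $Kv=0$. Normalize $u$ locally by $u_0^*u=1$ for a fixed vector $u_0$. Differentiating $KG(p)u=0$ gives
$$
\dot Kv=-\dot p\,KG'(p)u-KG(p)\dot u,\qquad u_0^*\dot u=0. \tag{5}
$$
As the zero of $\det KG$ is simple, $KG'(p)u$ is not in the range of $KG(p)$. The right side of (5) is therefore an invertible linear function of $(\dot p,\dot u)$. Also $v\notin\operatorname{range}B$, because $Kv=0$ and $KB=I$, so $\dot Kv$ takes every value in $\mathbb C^m$. Hence $\xi$ is a submersion, and $|\dot Kv|\asymp|D\xi\,\dot x|$ locally on $\mathcal N$.

Let $w$ be the left eigenvector for $p$ with $w^*v=1$. Reachability gives $B^*w\ne0$. Near a regular point we have $Z^j=p^jvw^*+O(\gamma^j)$ uniformly, for some $\gamma<1$. By the triangle inequality in $\ell^2$,
$$
\left|S-\frac{|B^*w|\,|\dot Kv|}{\sqrt{1-|p|^2}}\right|\lesssim\|\dot K\| .
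$$
Together with $S\gtrsim\|\dot K\|$, this gives $S^2\asymp\|\dot K\|^2+\delta^{-1}|\dot Kv|^2$, which proves (4). □

We can now quantify the comparison made in [1]. For scalar autoregressions the second estimate below reflects the familiar ill conditioning of the normal equations of linear prediction [12].

**Theorem 3.1** *Near every regular point, a linear parameterization with $M$ variables has $\kappa_q\asymp\delta^{-3}$, and the parameterizations by $\mathcal C$ and by $\mathcal C_+$ have $\kappa_q\asymp\delta^{-1}$.*

**Proof.** Since $Q$ is bounded, $h(\dot\Lambda)\gtrsim\|\dot\Lambda\|^2$. The choice $\dot\Lambda=\Lambda$ shows that the least eigenvalue of $h$ is of order one. The largest is of order $\int_{\mathbb T}\|Q^{-1}\|^2$. Indeed, the upper bound follows from (1), and the lower bound from $\dot\Lambda=\Pi(I)$, for which $\dot Q=G^*G>0$. Near a regular point $\det Q\asymp|z-p|^2$ and $\|\operatorname{adj}Q\|\asymp1$ on $\mathbb T$. The integral is thus of order $\int_{\mathbb T}|z-p|^{-4}\asymp\delta^{-3}$.

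In the variable $x$, the extreme eigenvalues are of orders $1$ and $\delta^{-1}$ by (4), because $D\xi$ has rank $2m<M$. By polar decomposition, (3) is a proper submersion from $\{C:\det CB\ne0\}$ onto $\{R>0\}$. It becomes a diffeomorphism when $CB$ is required to be upper triangular with positive diagonal. In both cases the nonzero singular values of its Jacobian are of order one over compact subsets of $\{R>0\}$. This proves the second estimate. □

For later use we rewrite (4) in coordinates. Put
$$
k=2m-1,\qquad a=M-2m\ge1 .
$$
Around a regular point, take a semialgebraic analytic chart $\theta\in\mathbb R^k$ of $Y$. Complete $(\theta,\delta)$ to a chart $(t,\theta,\delta)$ of $\mathcal A$ by affine functions $t\in\mathbb R^a$. With $r=\sqrt\delta$, Proposition 3.1 says that $h$ is comparable to the metric
$$
g=|dt|^2+dr^2+\frac{|d\theta|^2}{r^2} \tag{6}
$$
on $\Omega\times(0,r_0)$, where $\Omega$ is a small open box in the variables $(t,\theta)$. The phrase *almost every regular point* refers to Lebesgue measure in these variables.

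## 4 Parameterizations given by a formula

An o-minimal structure on the real field is a class of subsets of the spaces $\mathbb R^j$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $\mathbb R$ are finite unions of points and intervals [5]. We call a parameterization definable if its graph belongs to some such structure.

This covers all semialgebraic maps, including those built from matrix factorizations and stabilizing solutions of Riccati equations. By [6], one may also use real exponentials and logarithms, and trigonometric functions on bounded intervals. Reflection coefficients and their usual logarithmic transforms are therefore included. We need three standard properties of definable functions, stated as (O1)–(O3) in the appendix.

Without the variable $t$, and with $k=1$, the metric (6) is that of a Grushin half-plane. It is conformally flat (see [13]), so it presents no obstruction by itself. The proof below uses all three kinds of direction in (6).

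**Theorem 4.1** *Let $q$ be a definable parameterization, in the sense of Definition 3.1, with any number $N\ge M$ of variables. Then*
$$
\kappa_q\gtrsim\delta^{-1}
$$
*near every point of an open, dense, full-measure subset of the regular points.*

**Proof.** We work in one chart $\Omega\times(0,r_0)$ and write $\omega=(t,\theta)$. Transfer $U$ to the unit sphere $S^N\subset\mathbb R^{N+1}$ by stereographic projection. This map is conformal and semialgebraic, so it preserves ratios of singular values and definability. Then $q$ becomes a proper definable $C^1$ submersion $\pi$ from an open subset of $S^N$ onto $\Omega\times(0,r_0)$.

Let $s_+(y)\ge s_-(y)>0$ be the largest and the $M$th singular values of $D\pi(y)$, with the metric $g$ on the target. They have two elementary properties.

- (a) The map $\pi$ multiplies the speed of a curve through $y$ by at most $s_+(y)$.
- (b) A curve of unit speed through $\pi(y)$ has a local lift through $y$ whose speed at $y$ is at most $1/s_-(y)$.

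For (b), apply the inverse function theorem on an $M$-dimensional submanifold through $y$ that is orthogonal to $\ker D\pi(y)$.

Let $F(\omega,r)$ denote the compact fibre of $\pi$, and consider the definable functions
$$
H(\omega,r)=\max_{F(\omega,r)}\frac{s_+}{s_-},\qquad S(\omega,r)=\min_{F(\omega,r)}s_+ .
$$
By (6), $\kappa_q\asymp H^2$. It suffices to show that the definable set $\{\omega:\lim_{r\to0}rH=0\}$ has empty interior. Its closure is then a nowhere dense null set. Outside this closure and the exceptional set of (O2), the function $rH$ is locally bounded below, as required.

Suppose instead that $rH\to0$ at every point of an open box. We reach a contradiction in three steps.

*Step 1: the lifts in (b) become slow.* By (O1), choose definably a point $y^*(\omega,r)$ of the fibre at which $s_+=S$. The vector $\partial/\partial\theta_1$ has length $1/r$. Hence (a) gives
$$
(rS)^{-1}\le|\partial y^*/\partial\theta_1|
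$$
wherever the derivative exists. By (O3), the integral of the right side along each $\theta_1$-segment is bounded, independently of the segment and of $r$. Fatou's lemma shows that $\lim_{r\to0}(rS)^{-1}$ is finite for almost every $\omega$.

By (O2) we may pass to a smaller box $O$ and an interval $(0,r_1)$ on which $(rS)^{-1}$ is bounded and $rH\to0$ uniformly. On each fibre, $1/s_-\le H/S=rH\cdot(rS)^{-1}$. Therefore
$$
\eta(r):=\sup\{1/s_-(y):\pi(y)\in O\times(0,r]\}\longrightarrow0\qquad(r\to0). \tag{7}
$$

*Step 2: the fibres over a $t$-segment approach a common point.* Freeze all coordinates in $O$ except $t_1$, which we rename $\tau$ and which ranges over an interval $I$. Fix $\tau_0\in I$. By compactness of the sphere, there are $y_0\in S^N$ and a sequence $r^{(j)}\to0$ with $\operatorname{dist}(y_0,F(\tau_0,r^{(j)}))\to0$. Define
$$
\rho(\tau,r)=\operatorname{dist}(y_0,F(\tau,r)),
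$$
with distances taken in $\mathbb R^{N+1}$. This definable function is lower semicontinuous because $\pi$ is proper, and upper semicontinuous because $\pi$ has local sections.

On the $(\tau,r)$-plane the metric $g$ is Euclidean. Apply (b) at any point $y\in F(\tau,r)$ nearest to $y_0$. It follows that the upper right derivative of $\rho$ in each unit direction is at most $1/s_-(y)$. Thus $\rho$ is $\eta(r)$-Lipschitz on $I\times(0,r]$. By (7), $\rho(\tau,r^{(j)})\to0$ for every $\tau$, and consequently
$$
\rho(\tau,r)\le r\,\eta(r).
$$

The point $y_0$ lies in at most one fibre, so $\rho>0$ after decreasing $r_1$. Apply (O2) to $\rho/r$, which is positive and tends to zero. After shrinking $I$ to a compact interval and decreasing $r_1$ again, $\rho/r$ is $C^1$ and increasing in $r$ on $I\times(0,r_1]$. Hence, for every nearest point $y\in F(\tau,r)$,
$$
\frac{\rho(\tau,r)}r\le\frac{\partial\rho}{\partial r}(\tau,r)\le\frac1{s_-(y)}. \tag{8}
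$$

*Step 3: the level curves of $\rho$.* Let $0<\ell<\min_I\rho(\cdot,r_1)$. For each $\tau\in I$ there is a unique $r_\ell(\tau)$ with $\rho(\tau,r_\ell(\tau))=\ell$. Since $\min_I\rho(\cdot,r)>0$ for every $r$, we have $r_\ell\to0$ uniformly as $\ell\to0$.

Choose nearest points $y_\ell(\tau)\in F(\tau,r_\ell(\tau))$, definably in $(\ell,\tau)$. They all lie at distance $\ell$ from $y_0$. By (O3), there is a constant $c$ such that for every $\ell$ some $\tau\in I$ satisfies $|y_\ell'(\tau)|\le c\ell$. The curve $\pi\circ y_\ell$ has speed at least one, since its first coordinate is $\tau$.

At $y=y_\ell(\tau)$, property (a) now gives $s_+(y)\ge1/(c\ell)$, while (8) gives $s_-(y)\le r_\ell(\tau)/\ell$. Therefore
$$
r_\ell(\tau)\,H(\tau,r_\ell(\tau))\ge1/c .
$$
As $\ell\to0$, this contradicts the uniform convergence $rH\to0$. □

By Theorems 3.1 and 4.1, the spectral factor has the best possible order among definable parameterizations.

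## 5 Bijective parameterizations

We now drop definability and let $q$ be any $C^1$ diffeomorphism from an open subset of $\mathbb R^M$ onto $\mathcal Q$. A bound on $\kappa_q$ is then a bound on the quasiconformal distortion of $q^{-1}$ for the metric (6).

The closest earlier results come from geometry. The boundary of (6) is the product of a Euclidean factor and a snowflaked one. The simplest such product, known as Rickman's rug, has no quasisymmetric embedding in the plane [17]. The next two proofs adapt the length–volume and capacity methods of that subject [18] to distortion that is allowed to grow.

### 5.1 A lower bound by volume

Say that $q$ is *continuous up to* a regular point if that point has a neighbourhood $\mathcal V$ such that $q^{-1}(\mathcal V)$ is bounded and $q$ is uniformly continuous on it. The linear parameterization and the one by $\mathcal C_+$ have this property.

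**Theorem 5.1** *Let $q$ be a bijective parameterization that is continuous up to a regular point. Suppose that $\kappa_q\le\mu(\delta)$ near this point, for a positive measurable function $\mu$. Then, for some $\delta_0>0$,*
$$
\int_0^{\delta_0}\frac{d\delta}{(\delta\,\mu(\delta))^m}<\infty. \tag{9}
$$
*In particular, the estimate $\kappa_q\lesssim\delta^{-(1-1/m)}\log^{1/m}(1/\delta)$ cannot hold near this point.*

**Proof.** Let $T\subset\mathbb R^a$ and $\Theta\subset\mathbb R^k$ be small closed balls around the coordinates of the point, and let $e$ be the radius of $T$. For small $\delta_0$ put
$$
\varphi(t,\theta,\delta)=q^{-1}(\Lambda(t,\theta,\delta))\quad\text{on }T\times\Theta\times(0,\delta_0].
$$
This map is injective and has bounded image. By the hypothesis and Lemma 3.1, the coordinate $t$ is a uniformly continuous function on that image. It extends continuously to the compact closure. The Weierstrass theorem therefore provides a polynomial map $P:\mathbb R^M\to\mathbb R^a$ with
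$$
|P(\varphi(t,\theta,\delta))-t|\le e/2 .
$$
For each fixed $(\theta,\delta)$, Brouwer's fixed point theorem shows that $P\circ\varphi(T,\theta,\delta)$ contains the ball of radius $e/2$ concentric with $T$.

Let $\sigma_1\ge\dots\ge\sigma_M$ be the singular values of $D\varphi$, from the metric $g$ to the Euclidean metric. As $DP$ is bounded on the image of $\varphi$, the area formula gives
$$
1\lesssim\int_T|\det\partial_t(P\circ\varphi)|\,dt\lesssim\int_T\sigma_1\cdots\sigma_a\,dt, \tag{10}
$$
uniformly in $(\theta,\delta)$. Since $M-a=2m$ and $(\sigma_1/\sigma_M)^2\asymp\kappa_q$,
$$
(\sigma_1\cdots\sigma_a)^{M/a}\le\sigma_1\cdots\sigma_a\,\sigma_1^{2m}\lesssim\mu(\delta)^m\,\sigma_1\cdots\sigma_M .
$$
With (10) and Hölder's inequality, this yields $\int_T\sigma_1\cdots\sigma_M\,dt\gtrsim\mu(\delta)^{-m}$.

The volume element of $g$ is $\tfrac12\delta^{-m}\,dt\,d\theta\,d\delta$. The volume of the image of $\varphi$ is thus
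$$
\frac12\iiint\sigma_1\cdots\sigma_M\,\delta^{-m}\,dt\,d\theta\,d\delta\ \gtrsim\int_0^{\delta_0}\frac{d\delta}{(\delta\mu(\delta))^m}.
$$
The image is bounded, so (9) follows. For the function in the last assertion the integrand is a multiple of $1/(\delta\log(1/\delta))$, which is not integrable. □

### 5.2 Without continuity at the boundary

The continuity hypothesis excludes, for example, unconstrained parameterizations with $U=\mathbb R^M$. A bound with a smaller exponent holds without it.

**Theorem 5.2** *No bijective parameterization satisfies $\kappa_q\lesssim\delta^{-(2m-2)/(M-1)}$ near any regular point. In particular, $\kappa_q$ is unbounded near every regular point.*

**Proof.** Assume the estimate. Let $\psi(t,\theta,r)\in S^M$ be the stereographic image of $q^{-1}(\Lambda(t,\theta,r^2))$. Let $\sigma_1\ge\dots\ge\sigma_M$ be the singular values of $D\psi$ for the metric $g$. The assumption reads $(\sigma_1/\sigma_M)^{M-1}\lesssim r^{1-k}$, so
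$$
\sigma_1^M/r\lesssim\sigma_1\cdots\sigma_M\,r^{-k}.
$$
The volume element of $g$ is $r^{-k}\,dt\,d\theta\,dr$, and $\psi$ is injective. Hence, for every Borel function $f\ge0$ on the sphere,
$$
\iiint f(\psi)\,\sigma_1^M\,dt\,d\theta\,\frac{dr}r\lesssim\int_{S^M}f. \tag{11}
$$

For a fixed $\theta$ and small $r$, define
$$
\tilde\psi(t,w,r)=\psi(t,\theta+r^2w,r),\qquad w\in\mathbb R^k,\ |w|<1 .
$$
By (6), every first derivative of $\tilde\psi$ is $O(\sigma_1)$. By (11) with $f=1$ and Fubini's theorem, we can choose $\theta$ so that
$$
\iiint|\nabla\tilde\psi|^M\,dt\,dw\,\frac{dr}r<\infty .
$$
Then $\tilde\psi(t,w,r)$ has a limit as $r\to0$ for almost every $(t,w)$, and by boundedness it also converges in $L^1$. Since $\int_0dr/r$ diverges, $\nabla\tilde\psi(\cdot,\cdot,r)$ tends to zero in $L^M$ along some sequence $r\to0$. The limit therefore has zero distributional gradient, and equals a constant $y_0$ almost everywhere.

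Put $s=|y-y_0|$ and $\varrho(y)=1/(s\log(4/s))$. The function $\varrho^M$ is integrable on $S^M$. Use it in (11), and substitute $\theta+r^2w$ for the variable of integration. This gives
$$
\iiint\big(\varrho(\tilde\psi)\,|\partial_r\tilde\psi|\big)^M\,r^{2k-1}\,dt\,dw\,dr<\infty .
$$
We have $2k=4m-2<m(m+2)\le M$, so $r^{-(2k-1)/(M-1)}$ is integrable at zero. By Hölder's inequality, $\int_0\varrho(\tilde\psi)|\partial_r\tilde\psi|\,dr$ is finite for almost every $(t,w)$. The gradient of $\log\log(4/s)$ has norm at most $\varrho$, so this function stays bounded as $r\to0$ along almost every curve $r\mapsto\tilde\psi(t,w,r)$. But these injective curves tend to $y_0$, a contradiction. □

### 5.3 A corrugated parameterization

We finally show that the exponent in Theorem 5.1 is sharp. By (4), the way to improve on the spectral factor is to stretch the $2m$ coordinates $\xi$ near the boundary. A bounded volume leaves room for a stretch of about $\delta^{-1/(2m)}$ in each of them. We obtain it by folding the boundary at smaller and smaller scales.

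The technique is not new. Repeated corrugation goes back to Nash [14] and Kuiper [11], and related snowflaking maps are built in [2], [4], [19] and [16]. To pass from one chart of $Y$ to all of them we use several partitions in rotation, as in Ostrand's work on Kolmogorov's superposition theorem [15]. The basic step is the following lemma, proved in the appendix.

**Lemma 5.1** *There is a constant $c_0\ge2$, depending only on $m$, with the following property. For every sufficiently large $\nu$ there is a smooth time-dependent vector field $X$ on $\{(\theta,\delta)\}=\mathbb R^{2m}$ that vanishes for $|\delta|\ge1$ and is bounded together with its first derivatives. The Jacobian of its time-one map has all singular values in $[\nu/c_0,c_0\nu]$ on the slab*
$$
|\delta|\le b:=(c_0\nu^{2m})^{-1}.
$$

**Theorem 5.3** *For every $\alpha>1-1/m$ there is a bijective $C^\infty$ parameterization $q$ that is continuous up to every regular point and satisfies $\kappa_q\lesssim\delta^{-\alpha}$ near every regular point.*

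**Proof.** Choose $\varepsilon>0$ with $1-1/m+6\varepsilon\le\alpha$. Give $Y$ a Riemannian metric. Cover it by $n_0$ charts whose Jacobians and inverse Jacobians have operator norm at most $c_1\ge1$, and let $\phi_1,\dots,\phi_{n_0}$ be a subordinate smooth partition of unity. Put $c=c_0c_1^2$. Fix $\nu$ so large that Lemma 5.1 applies and $\nu^\varepsilon\ge2cc_0$.

*Step 1: maps of $Y\times\mathbb R$.* Let $L$ be an integer, to be fixed shortly. Take disjoint closed intervals $I_1,\dots,I_L\subset(0,1/n_0)$. Let $\chi_l:\mathbb R\to[0,1]$ be smooth, equal to $0$ to the left of $I_l$ and to $1$ to its right. Define
$$
\phi_{l,i}=\chi_l(\phi_i)\prod_{i'<i}\big(1-\chi_l(\phi_{i'})\big).
$$
Call $l$ *good* at a point of $Y$ if no value $\phi_i$ at that point lies in $I_l$. At each point, all but at most $n_0$ indices $l$ are good. If $l$ is good, one $\phi_{l,i}$ equals $1$ near the point and the others vanish there, because $\max_i\phi_i\ge1/n_0$.

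For $j\ge1$, let $X_{j,i}$ be the field $b^jX(b^{-j}\,\cdot\,)$ written in the $i$th chart of $Y\times\mathbb R$. Put
$$
X_j=\sum_i\phi_{l,i}X_{j,i},\qquad l\equiv j\pmod L,
$$
and let $F_j$ be its time-one map. The field $X_j$ is $O(b^j)$ and vanishes for $|\delta|\ge b^j$. In its derivative, the terms that differentiate $\phi_{l,i}$ are $O(b^j)$, and the others have a bound independent of $j$ and $L$. By Gronwall's inequality there is $\beta\ge1$, independent of $L$, such that the singular values of $DF_j$ lie in $[1/\beta,\beta]$ for all large $j$. Now fix $L$ so that
$$
(\beta\nu)^{n_0/L}\le2. \tag{12}
$$

Every point of $Y$ has a neighbourhood $O$ with the following property. If $j$ is large and its residue modulo $L$ is good at the point, then
$$
\text{the singular values of }DF_j\text{ lie in }[\nu/c,c\nu]\text{ on }O\times\{|\delta|\le b^{j+1}\}. \tag{13}
$$
Indeed, trajectories have length $O(b^j)$, so there $F_j$ is a rescaled copy of the map of Lemma 5.1 in a single chart.

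*Step 2: the parameterization.* Identify $\mathcal A$ with $\mathbb R^M$. Lift $X_j$ to $\mathcal N$ by the pseudoinverse of $D\xi$, and multiply the lift by a smooth cutoff $\zeta_j:\mathcal N\to[0,1]$ with compact support. Choose the cutoffs so that $\zeta_j=1$ on any given compact subset of $\mathcal N$ for all large $j$. Since $b<1/2$, their supports can grow so slowly that the resulting fields have norm at most $2^{-j}$. Finitely many $\zeta_j$ may be zero.

The time-one maps $\Phi_j$ of these fields are compactly supported diffeomorphisms of $\mathcal A$. The map $\Phi_j$ moves points by at most $2^{-j}$ and fixes every point with $|\delta|\ge b^j$. On $\mathcal D$, the limit
$$
\Phi=\lim_{j\to\infty}\Phi_1\circ\Phi_2\circ\dots\circ\Phi_j
$$
agrees with a finite composition on each set $\{\delta>b^j\}$. It is therefore a smooth diffeomorphism onto an open set $U$. Put $q=\Lambda\circ\Phi^{-1}$.

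We have $|\Phi(x)-x|\le1$. Moreover, on $U$ the map $\Phi^{-1}$ is within $2^{-j}$ of the Lipschitz map $(\Phi_1\circ\dots\circ\Phi_j)^{-1}$, for every $j$. So $\Phi^{-1}$ is uniformly continuous. By Lemma 3.1, $q$ is continuous up to every regular point.

*Step 3: the Jacobian.* Fix a regular point and use the coordinates $(t,\xi)$ around it. Take $j_0$ large, and let $x\in\mathcal D$ be close to the point. Define $J$ by $b^{J+1}<\delta(x)\le b^J$, so that $\Phi=\Phi_1\circ\dots\circ\Phi_J$ near $x$. The factors with $j<j_0$ affect only constants.

The other factors move $x$ by at most $2^{1-j_0}$ in total. Their trajectories thus stay in a region where the coordinates are valid, $\zeta_j=1$, and the $Y$-component lies in $O$. There the lifted field has the form $(V(t,\xi)X_j(\xi),X_j(\xi))$ with $V$ smooth. The variational equation gives
$$
D\Phi_j=\begin{bmatrix}I+O(b^j)&O(1)\\0&DF_j\end{bmatrix}. \tag{14}
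$$

For $j<J$ this matrix is evaluated at a point with $|\delta|\le b^{j+1}$, since $x$ lies in that slab and $\Phi_{j+1},\dots,\Phi_J$ preserve it. Hence (13) applies to all but at most $n_0(s/L+1)+1$ of any $s$ consecutive factors $DF_j$. The singular values of the remaining ones are within a factor $\beta\nu$ of $\nu$. By (12), every singular value $\sigma$ of a product of $s$ consecutive factors satisfies
$$
\Big(\frac{\nu}{2c}\Big)^s\lesssim\sigma\lesssim(2c\nu)^s .
$$

Write the product of the matrices (14), for $j_0\le j\le J$, as
$$
\begin{bmatrix}T_{11}&T_{12}\\0&T_{22}\end{bmatrix}.
$$
The block $T_{11}$ and its inverse are bounded. Summing a geometric series gives $\|T_{12}\|\lesssim(2c\nu)^J$. Also $\delta^{-1/(2m)}\asymp c_0^{J/(2m)}\nu^J$, and $(2cc_0)^J\le\delta^{-\varepsilon}$ by the choice of $\nu$. It follows that
$$
\|T_{12}\|+\|T_{22}\|\lesssim\delta^{-1/(2m)-\varepsilon},\qquad\|T_{22}^{-1}\|\lesssim\delta^{1/(2m)-\varepsilon}.
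$$

Put $\dot y=D\Phi\,\dot x$ and $|\dot x|_*=|\dot t|+\delta^{-1/(2m)}|\dot\xi|$. The bounds on the blocks give
$$
\delta^{\varepsilon}|\dot y|\lesssim|\dot x|_*\lesssim\delta^{-2\varepsilon}|\dot y| .
$$
On the other hand, (4) gives
$$
|\dot x|_*^2\lesssim h(Dq\,\dot y)\lesssim\delta^{-(1-1/m)}|\dot x|_*^2 .
$$
Combining the two, $\kappa_q\lesssim\delta^{-(1-1/m)-6\varepsilon}\le\delta^{-\alpha}$. □

## 6 Conclusions

The spectral factor was adopted in [7], [3], [1] and [20] because it is better conditioned than the Lagrange multiplier. Near a regular boundary point it lowers the exponent of $1/\delta$ from $3$ to $1$, and no definable parameterization lowers it further. Among bijective parameterizations that are continuous up to the boundary, the infimum of the exponents is $1-1/m$, and it is not attained. The corrugated map shows that definability cannot be dropped from Theorem 4.1. We do not propose it as a numerical method.

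These bounds concern variables chosen before $\Sigma$ is known. They do not restrict methods that adapt the metric to the data or to the current iterate, such as Newton's method.

Two questions remain open. For $m\ge2$ we do not know whether the exponent $1-1/m$ is still a lower bound without continuity at the boundary, where Theorem 5.2 gives only $(2m-2)/(M-1)$. Nor have we determined the best exponent when several poles approach the circle together.

## Appendix

### Definable functions

We use the following consequences of definable choice, uniform finiteness and $C^1$ cell decomposition [5, Chapters 3, 6 and 7]. Recall also that a definable set with empty interior has a nowhere dense closure of measure zero.

**(O1)** *A definable family of nonempty sets has a definable selection.*

**(O2)** *Let $f:\Omega\times(0,r_0)\to[0,\infty)$ be definable, with $\Omega$ open. Then $f_0(\omega)=\lim_{r\to0}f(\omega,r)$ exists in $[0,\infty]$. Outside a relatively closed, nowhere dense definable set, each point of $\Omega$ has a box neighbourhood $O$ and an $r_1>0$ with these properties. On $O\times(0,r_1)$ the function $f$ is $C^1$ and $\partial_rf$ has constant sign. On $O$ the limit $f_0$ is continuous and the convergence is uniform, as maps into the compact interval $[0,\infty]$.*

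The limit exists by the monotonicity theorem. Take a cell decomposition such that, on each cell, $f$ is $C^1$ and $\partial_rf$ has constant sign, and such that $f_0$ is continuous on each base cell. Consider the lowest band in $\{r>0\}$ over an open base cell. Dini's theorem, applied to $f/(1+f)$ over compact boxes in that cell, gives the uniform convergence.

**(O3)** *For a definable family of maps $\gamma$ from a bounded interval $I$ to a Euclidean space, each member is $C^1$ outside a finite set, and $\int_I|\gamma'|\le c\operatorname{diam}\gamma(I)$ with one constant $c$ for the whole family.*

Indeed, $I$ splits into a uniformly bounded number of points and open intervals, and on each of these intervals every coordinate of $\gamma$ is $C^1$ and monotone.

### Proof of Lemma 5.1

We first construct a map of the $(u,v)$-plane. Take a smooth simple curve, invariant under translation by $(P,0)$, that meets the strip $|v|\le2$ exactly in the vertical segments over $\frac P2\mathbb Z$. Consecutive segments are joined alternately above and below the strip. After a dilation we may assume that $P\ge2$, that the curvature is at most $1/2$, and that the closed normal segments of half-length one are pairwise disjoint. From now on $P$ is a fixed constant.

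For large $\nu$, lengthen the vertical parts until one period has length $P\nu$. This preserves the curvature bound and the disjointness of the normal segments. Let $\gamma$ be the arclength parameterization, running from left to right, and let $\gamma^\perp$ be its left unit normal. With $w=\nu^{1/k}$, put
$$
e(u,v)=\gamma(\nu u)+wv\,\gamma^\perp(\nu u),\qquad|v|\le1/w .
$$
The columns of $De\cdot\operatorname{diag}(\nu,w)^{-1}$ are orthogonal and have lengths in $[1/2,2]$.

The map $e$ is an orientation-preserving embedding of a closed annulus into the cylinder $(\mathbb R/P\mathbb Z)\times(-P\nu,P\nu)$. Its core is a simple closed curve winding once around the cylinder, so it is isotopic to the circle $v=0$. By uniqueness of tubular neighbourhoods, $e$ is isotopic to the inclusion. By the isotopy extension theorem, this isotopy is induced by a compactly supported time-dependent vector field on the cylinder [10, Chapters 4 and 8]. Lift the field to the plane. It is periodic in $u$ and vanishes for $|v|\ge P\nu$, and its time-one map $f$ equals $e$ for $|v|\le1/w$.

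We now apply $f$ once in each of the $k$ directions $\theta_i$. Let $f^{(i)}$ act as $f$ on $(\theta_i,\delta)$ and fix the other coordinates. Let $E_i$ be the diagonal matrix that multiplies $\theta_i$ by $\nu$, multiplies $\delta$ by $w$, and fixes the other coordinates. Then $E_1\cdots E_k=\nu I$. Define
$$
D_0=I,\qquad D_i=P\nu E_iD_{i-1},\qquad f_i=D_{i-1}^{-1}\circ f^{(i)}\circ D_{i-1},\qquad b_i=P\nu(P\nu w)^{-i}.
$$
The map $f_i$ is the identity for $|\delta|\ge b_{i-1}$, so it preserves the slab $|\delta|\le b_{i-1}$. On the thinner slab $|\delta|\le b_i$,
$$
Df_i=(P\nu)^{-1}D_{i-1}^{-1}O_iD_i,
$$
where $O_i=Df^{(i)}E_i^{-1}$ has singular values in $[1/2,2]$.

Start at a point with $|\delta|\le b_k$. In the composition $f_1\circ\dots\circ f_k$, each $f_i$ is then evaluated in the slab $|\delta|\le b_i$. The product of the Jacobians telescopes to
$$
(P\nu)^{-k}O_1\cdots O_kD_k=\nu\,O_1\cdots O_k ,
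$$
whose singular values lie in $[2^{-k}\nu,2^k\nu]$.

The composition is the time-one map of the field obtained by running the $k$ flows one after another, with a smooth change of time. This field vanishes for $|\delta|\ge b_0$, and by periodicity it is bounded together with its derivatives. Rescale all coordinates by $1/b_0$. Since $b_k/b_0=P^{-k}\nu^{-k-1}$ and $k+1=2m$, the lemma holds with $c_0=P^k$. □
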